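\documentclass[10pt,twocolumn,journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\A}{\mathtt{A}}
\newcommand{\B}{\mathtt{B}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\db}{\triangleq}

\begin{document}

\title{A Short Proof of the Ramazi--Roohi Invariance Theorem for Well-Mixed Populations of Coordinators and Anticoordinators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When some decision makers follow the crowd and others avoid it, their choices may keep changing forever.
Ramazi and Roohi considered a finite, well-mixed population of such \emph{coordinators} and \emph{anticoordinators}, who have heterogeneous thresholds and choose between two strategies by best response, one agent at a time.
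They associated a set of states with each admissible pair of types and showed that it is positively invariant under every activation sequence.
Their proof tracks the trajectory over time through eleven lemmas.
We prove the same theorem, under the same hypotheses, with four short lemmas and without looking at the history of the trajectory.
The main point is that the inequalities defining the set already bound the number of agents who play each strategy.
The bounds follow from a comparison with two greedy states, and invariance then reduces to checking a single update.
\end{abstract}

\section{Introduction}
Whether to adopt a product, get vaccinated, or volunteer often depends on how many others do so.
A \emph{coordinator} takes such an action when it is common enough, and an \emph{anticoordinator} takes it when it is rare enough.
Together they can keep each other moving: the anticoordinators raise the participation, this attracts the coordinators, their arrival drives the anticoordinators away, and the coordinators then leave as well.
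A basic question is where in the state space these oscillations are confined.

Threshold models \cite{granovetter} are the usual setting for this question.
In \cite{riehl}, networks with only one of the two kinds of agents are proved to equilibrate under asynchronous updates.
In \cite{vanelli,arditti}, the equilibria of games with both kinds are studied, and in \cite{grabisch}, the long-run behavior of a related model of anonymous influence.
Ramazi and Roohi \cite{RR} turned to the oscillations of a finite, well-mixed population under asynchronous best response.
Their main result \cite[Theorem~1]{RR} provides an explicit family of positively invariant sets.
Imitating agents are added in \cite{le}, and the limit of large populations is treated in \cite{agh1,agh2}.
The only proof of the invariance theorem that we know of is the original one \cite[Lemmas~3--13]{RR}.
It has to deal with a circularity: certain agents keep their strategies as long as the participation is suitably bounded, and the participation is bounded as long as these agents have kept their strategies.
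This is resolved there by induction over time, a case analysis of the last time the trajectory was at a given level, and several arguments about the first time a property fails.

We give a self-contained proof in which the circularity does not arise.
First, we show that a set of the form considered in \cite{RR} is positively invariant exactly when the agents that it holds fixed are satisfied at each of its states.
Second, we bound the participation at every state of the set directly from the inequalities that define it.
The theorem then follows from two chains of inequalities.
The model, the sets, and the theorem are those of \cite{RR}, and we indicate below which steps we share with the original proof.
The second step is where the proofs differ.
It uses the classical argument for the optimality of greedy selection under nested capacity constraints, familiar from matroids and unit-time scheduling \cite{edmonds}, \cite[Sections~16.4--16.5]{clrs}; no result from these works is assumed.
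We do not treat the parts of \cite{RR} on stability and synchronous updates.

\section{Model}
We state the model of \cite{RR} in the threshold form to which the best-response rule is reduced there.
Each of $n\geq2$ agents plays $\A$ or $\B$ and has a real \emph{temper} in $[0,n-1]$.
At each time $t\in\mathbb{Z}_{\geq0}$, one agent is active and revises her strategy.
An active coordinator chooses $\A$ if and only if the number of \emph{other} $\A$-players is at least her temper.
An active anticoordinator chooses $\A$ if and only if that number is at most her temper.
An agent \emph{joins} when she switches from $\B$ to $\A$, and \emph{quits} when she switches from $\A$ to $\B$.

Agents of the same kind and temper form a \emph{type}.
There are $n_i\geq1$ anticoordinators of type $i\in\{1,\ldots,b\}$, with temper $\tau_i$, and $n'_j\geq1$ coordinators of type $j\in\{1,\ldots,b'\}$, with temper $\tau'_j$, where
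\begin{equation*}
    \tau_1>\cdots>\tau_b,\qquad \tau'_1<\cdots<\tau'_{b'}.
\end{equation*}
As in \cite{RR}, we set $\tau_0=n$, $\tau_{b+1}=\tau'_0=-2$, and $\tau'_{b'+1}=n+2$, so that the conditions below on nonexistent types hold automatically.
Let
\begin{equation*}
    T_i\db\lfloor\tau_i\rfloor+1,\quad
    N_i\db\sum_{k=1}^{i}n_k,\quad
    N'_j\db\sum_{k=1}^{j}n'_k.
\end{equation*}
The integers $T_i$ are nonincreasing in $i$ and need not be distinct.

The \emph{state} $\x=(x_1,\ldots,x_b,x'_{b'},\ldots,x'_1)$ lists the number of $\A$-players of each type, with primes for the coordinators.
States are compared entrywise.
The sum of the entries is denoted by $A(\x)$, or by $A$ for the current state.
A set of states is \emph{positively invariant} if no trajectory that starts in it ever leaves it, whatever the activation sequence.
Equivalently, no single update leads out of it.

Call an agent \emph{satisfied} if she would keep her strategy when activated.
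An $\A$-player sees $A-1$ other $\A$-players and a $\B$-player sees $A$, so the conditions for being satisfied are
\begin{equation}\label{sat}
\begin{array}{l|cc}
 & \text{with }\A & \text{with }\B\\ \hline
\text{type-$i$ anticoordinator} & A\leq T_i & A\geq T_i\\
\text{type-$j$ coordinator} & A\geq\tau'_j+1 & A<\tau'_j
\end{array}
\end{equation}
Moreover, \emph{an agent is satisfied immediately after her own update}, because nobody else has moved.

\section{Example and intuition}\label{sec_example}
\begin{example}\label{ex1}
Take $11$ agents with
\begin{align*}
(\tau_1,\tau_2,\tau_3,\tau_4,\tau'_3,\tau'_2,\tau'_1)&=(6,4,3,1,8,5,1),\\
(n_1,n_2,n_3,n_4,n'_3,n'_2,n'_1)&=(1,3,3,1,1,1,1).
\end{align*}
Start from $(1,2,0,0,0,0,1)$, and alternately activate the type-$2$ anticoordinator who initially plays $\B$ and the type-$2$ coordinator.
The former joins, the latter joins, the former quits, and the latter quits.
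Thus $A$ runs through $4,5,6,5,4$, and the cycle repeats.
At all these values, the agents of type $1$ of both kinds are satisfied with $\A$, while the type-$4$ anticoordinator and the type-$3$ coordinator are satisfied with $\B$.
\end{example}

The sets of \cite{RR} formalize this division between agents who move and agents who do not.
Take \emph{benchmarks} $p\in\{0,\ldots,b\}$, $q\in\{1,\ldots,b+1\}$, $q'\in\{1,\ldots,b'+1\}$, and $p'\in\{0,\ldots,b'\}$.
The anticoordinators of types $\leq p$ and the coordinators of types $\leq p'$ are called \emph{$\A$-fixed}.
The anticoordinators of types $\geq q$ and the coordinators of types $\geq q'$ are called \emph{$\B$-fixed}.
The others are \emph{wandering}.
Let $\X_{p,q,q',p'}$ be the set of states at which the $\A$-fixed agents play $\A$ and the $\B$-fixed agents play $\B$.\footnote{This set is empty unless $p<q$ and $p'<q'$, which is required in \cite{RR}. The Appendix confirms that the benchmarks in Theorem~\ref{th1} meet this requirement.}
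For $p<i<q$, let
\begin{align*}
    L_i(\x)&\db N_p+N'_{p'}+\sum_{k=i}^{q-1}x_k,\\
    R_i(\x)&\db N'_{q'-1}+\sum_{k=1}^{i}x_k+\sum_{k=i+1}^{q-1}n_k.
\end{align*}
The set $\I_{p,q,q',p'}$ consists of the states $\x\in\X_{p,q,q',p'}$ with
\begin{equation}\label{LR}
    L_i(\x)\leq T_i\leq R_i(\x)\qquad\text{for all } p<i<q.
\end{equation}
These are Conditions $(\mathfrak{L})$ and $(\mathfrak{R})$ of \cite{RR}.

On $\X_{p,q,q',p'}$, the quantity $L_i$ counts some of the $\A$-players, and $R_i$ counts all of them and possibly some $\B$-players. Hence,
\begin{equation}\label{LAR}
    L_i(\x)\leq A(\x)\leq R_i(\x)\qquad\text{for all }\x\in\X_{p,q,q',p'}.
\end{equation}
A type-$i$ anticoordinator only ever moves $A$ toward $T_i$.
Comparing \eqref{LR} with \eqref{LAR} therefore suggests that wandering agents cannot break \eqref{LR}, so that only the fixed agents need attention.
Lemma~\ref{lem_step} confirms this.

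\section{Positively invariant sets}\label{sec_main}
Subsections~\ref{sec_sweeps} and~\ref{sec_identify} recall how the benchmarks are chosen in \cite{RR}.
Subsection~\ref{sec_proof} states the theorem and contains its entire proof.

\subsection{Four activation sequences}\label{sec_sweeps}
A \emph{sweep} goes through a list of types in order and activates each of their agents once.
Given $\zeta\in\{0,\ldots,b\}$ and $\delta\in\{0,\ldots,b'\}$, let $\y$ be the state whose $\A$-players are exactly the anticoordinators of types $\leq\zeta$ and the coordinators of types $\leq\delta$.
\begin{itemize}
\item \emph{Sweep 1} starts at $\y$, goes through the anticoordinating types $b,\ldots,1$, and ends at $\hat{\y}$.
\item \emph{Sweep 2} starts at $\hat{\y}$, goes through the coordinating types $1,\ldots,b'$, and ends at $\tilde{\y}$.
\end{itemize}
Let $\eta$ and $\eta'$ be the least positive integers such that $\hat{y}_i=0$ for all types $i\geq\eta$ and $\tilde{y}'_j=0$ for all types $j\geq\eta'$.
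Let $\z$ be the state whose $\A$-players are exactly the anticoordinators of types $<\eta$ and the coordinators of types $<\eta'$, so that $\z\geq\tilde{\y}$.
\begin{itemize}
\item \emph{Sweep 3} starts at $\z$, goes through the anticoordinating types $\zeta+1,\ldots,b$, and ends at $\hat{\z}$.
\item \emph{Sweep 4} starts at $\hat{\z}$, goes through the coordinating types $b',\ldots,1$, and ends at $\tilde{\z}$.
\end{itemize}
Let $\zeta'\in\{0,\ldots,b'\}$ be the greatest index such that $\tilde{z}'_j=n'_j$ for all types $j\leq\zeta'$.
The agents of a swept type all start the sweep with the same strategy, so their order does not matter.

\subsection{Identifying the sets}\label{sec_identify}
The set $\Psi$ of \emph{admissible} pairs consists of those $(\zeta,\delta)$ for which
\begin{align}
    \tau'_\delta+1&\leq A(\y)\leq\tau_\zeta+1,\label{psi1}\\
    \tau_{\zeta+1}&<A(\tilde{\y})\leq\tau_\zeta+1.\label{psi2}
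\end{align}
Since $A$ is an integer, both upper bounds may be read as $T_\zeta$.
For such a pair, write $\I_{\zeta,\delta}\db\I_{\zeta,\eta,\eta',\zeta'}$.

\subsection{Proving invariance}\label{sec_proof}
\begin{theorem}[{Ramazi and Roohi \cite[Theorem~1]{RR}}]\label{th1}
For every $(\zeta,\delta)\in\Psi$, a trajectory that starts in $\I_{\zeta,\delta}$ stays in $\I_{\zeta,\delta}$ under every activation sequence.
\end{theorem}

We begin with a criterion that is valid for arbitrary benchmarks.
Its treatment of \eqref{LR} is the argument of \cite[Lemma~12]{RR}, applied to one update.

\begin{lemma}\label{lem_step}
The set $\I_{p,q,q',p'}$ is positively invariant if and only if each of its states $\x$ satisfies
\begin{equation}\label{criterion}
    T_q\leq A(\x)\leq T_p,\qquad \tau'_{p'}+1\leq A(\x)<\tau'_{q'}.
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{sat}, Condition \eqref{criterion} says that all fixed agents are satisfied at $\x$, so it is necessary.
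Assume it, and let one update take $\x\in\I_{p,q,q',p'}$ to $\x^+$.
No fixed agent has switched, so $\x^+\in\X_{p,q,q',p'}$, and \eqref{LAR} applies to $\x^+$.
If $L_i$ has increased, then an anticoordinator of some type $k\geq i$ has joined. She is now satisfied, and so
\begin{equation*}
    L_i(\x^+)\leq A(\x^+)\leq T_k\leq T_i.
\end{equation*}
If $R_i$ has decreased, then an anticoordinator of some type $k\leq i$ has quit, and so
\begin{equation*}
    R_i(\x^+)\geq A(\x^+)\geq T_k\geq T_i.
\end{equation*}
Thus $\x^+$ still satisfies \eqref{LR}.
\end{proof}

From now on, $(\zeta,\delta)\in\Psi$, and $L_i$ and $R_i$ refer to the benchmarks $(\zeta,\eta,\eta',\zeta')$.
The next two lemmas prove elementary facts about the sweeps that are also used in \cite[Section~IV]{RR}.

\begin{lemma}\label{lem_coord}
At $\tilde{\y}$, the $\A$-playing coordinators are exactly those of types $<\eta'$, and $A(\tilde{\y})<\tau'_{\eta'}$.
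At $\tilde{\z}$, they are exactly those of types $\leq\zeta'$, and $A(\tilde{\z})\geq\tau'_{\zeta'}+1$.
\end{lemma}
\begin{proof}
After a type-$j$ coordinator chooses $\B$, we have $A<\tau'_j$, so a coordinator of type $\geq j$ who is activated next also chooses $\B$.
After she chooses $\A$, we have $A\geq\tau'_j+1$, so a coordinator of type $\leq j$ who is activated next also chooses $\A$.
Hence, each type chooses unanimously, and the choices read $\A\cdots\A\,\B\cdots\B$ in Sweep~2 and $\B\cdots\B\,\A\cdots\A$ in Sweep~4.
The first $\B$ of Sweep~2, if any, is chosen by type $\eta'$ and leaves $A<\tau'_{\eta'}$, after which $A$ does not rise.
The first $\A$ of Sweep~4, if any, is chosen by type $\zeta'$ and leaves $A\geq\tau'_{\zeta'}+1$, after which $A$ does not fall.
\end{proof}

\begin{lemma}\label{lem_floor}
\emph{(i)} Every state visited in the four sweeps is $\geq\y$. In particular, $\zeta'\geq\delta$.
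\emph{(ii)} $A(\y)\geq T_\eta$, and nobody joins in Sweep~3.
\end{lemma}
\begin{proof}
(i) Sweep~1 starts with $A\leq T_\zeta$ by \eqref{psi1}, and an agent of type $i>\zeta$ who joins leaves $A\leq T_i\leq T_\zeta$.
So the anticoordinators of types $\leq\zeta$ keep $\A$ when their turn comes, and no later sweep activates them.
No coordinator of type $\leq\delta$ quits at a state $\geq\y$, since there $A\geq A(\y)\geq\tau'_\delta+1$.
As $\z\geq\tilde{\y}$, the state remains $\geq\y$ through all four sweeps.

(ii) The types $\geq\eta$ come first in Sweep~1 and keep $\B$.
They are therefore satisfied at $\y$, that is, $A(\y)\geq T_\eta$.
By (i), they are also satisfied throughout Sweep~3, and all other anticoordinators start that sweep with $\A$.
\end{proof}

The following lemma is the main step.
Its bounds are obtained in \cite[Lemmas~4--6 and~11]{RR} by following a trajectory, and one subcase there (Case~3.2 of Lemma~4) applies $(\mathfrak{L})$ at a single type to the initial state.
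We show that a comparison of this sort is enough by itself.

\begin{lemma}\label{lem_bounds}
Every $\x\in\I_{\zeta,\delta}$ satisfies $A(\tilde{\z})\leq A(\x)\leq A(\tilde{\y})$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem_coord} gives $\tilde{z}'_j\leq x'_j\leq\tilde{y}'_j$ for all $j$.
Sweeps~2 and~4 move no anticoordinator, so it remains to show that
\begin{equation}\label{anti}
    \sum_{k=1}^b\hat{z}_k\leq\sum_{k=1}^b x_k\leq\sum_{k=1}^b\hat{y}_k.
\end{equation}

For the upper bound, let $r$ be the least type with $\hat{y}_r<x_r$; if there is none, the bound is clear.
Then $r>\zeta$ because $\hat{\y}\geq\y$, and $r<\eta$ because $x_r>0$.
Since $\hat{y}_r<n_r$, some type-$r$ agent chose $\B$ in Sweep~1, leaving $A\geq T_r$.
Only agents of types $\geq r$ had joined by then.
With \eqref{LR} and $\delta\leq\zeta'$, this yields
\begin{equation*}
    L_r(\x)\leq T_r\leq N_\zeta+N'_\delta+\sum_{k=r}^{\eta-1}\hat{y}_k\leq L_r(\hat{\y}).
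\end{equation*}
Hence, $\sum_{k\geq r}x_k\leq\sum_{k\geq r}\hat{y}_k$.
Adding $x_k\leq\hat{y}_k$ for $k<r$ proves the bound.

For the lower bound, let $s$ be the greatest type with $\hat{z}_s>x_s$; again, we may assume there is one.
Then $s>\zeta$ because $x_s<n_s$, and $s<\eta$ because nobody joins in Sweep~3.
Since $\hat{z}_s>0$, some type-$s$ agent chose $\A$ in Sweep~3, leaving $A\leq T_s$.
Only agents of types $\leq s$ had quit by then, so
\begin{equation*}
    R_s(\x)\geq T_s\geq A(\z)-\sum_{k=1}^{s}(n_k-\hat{z}_k)=R_s(\hat{\z}).
\end{equation*}
Hence, $\sum_{k\leq s}x_k\geq\sum_{k\leq s}\hat{z}_k$.
Adding $x_k\geq\hat{z}_k$ for $k>s$ completes the proof of \eqref{anti}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th1}]
For $\x\in\I_{\zeta,\delta}$, Lemmas~\ref{lem_coord}--\ref{lem_bounds} and \eqref{psi2} give
\begin{gather*}
    T_\eta\leq A(\y)\leq A(\tilde{\z})\leq A(\x)\leq A(\tilde{\y})\leq T_\zeta,\\
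    \tau'_{\zeta'}+1\leq A(\tilde{\z})\leq A(\x)\leq A(\tilde{\y})<\tau'_{\eta'}.
\end{gather*}
So \eqref{criterion} holds, and Lemma~\ref{lem_step} applies.
\end{proof}

The proof does not use the inequality $\tau_{\zeta+1}<A(\tilde{\y})$ in \eqref{psi2}.
The conclusion therefore holds for all pairs that satisfy the other three inequalities in \eqref{psi1} and \eqref{psi2}.

\subsection{Bounds on the number of $\A$-players}
The two chains above, together with the integrality of $A$, also give \cite[Corollary~1]{RR}.
\begin{corollary}\label{cor}
Let $(\zeta,\delta)\in\Psi$ and $\x(0)\in\I_{\zeta,\delta}$.
Then $A(\tilde{\z})\leq A(\x(t))\leq A(\tilde{\y})$ for all $t\geq0$, where
\begin{align*}
    A(\tilde{\z})&\geq\max\{T_\eta,\lceil\tau'_{\zeta'}\rceil+1\},\\
    A(\tilde{\y})&\leq\min\{T_\zeta,\lceil\tau'_{\eta'}\rceil-1\}.
\end{align*}
\end{corollary}

\section{Revisiting Example~\ref{ex1}}
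In the example, $(T_1,T_2,T_3,T_4)=(7,5,4,2)$.
Table~\ref{tab} lists the outcome of the sweeps for $(\zeta,\delta)=(1,1)$.
Conditions \eqref{psi1} and \eqref{psi2} read $2\leq2\leq7$ and $4<6\leq7$, so the pair is admissible.
Its benchmarks are $(\zeta,\eta,\eta',\zeta')=(1,4,3,1)$, and \eqref{LR} becomes
\begin{equation*}
    x_3\leq2,\qquad 1\leq x_2+x_3\leq3.
\end{equation*}
As $x'_2\in\{0,1\}$ is free, $\I_{1,1}$ has $16$ states.
On them, $A=2+x_2+x_3+x'_2$ ranges from $A(\tilde{\z})=3$ to $A(\tilde{\y})=6$, so both bounds of Lemma~\ref{lem_bounds} are attained in this example.

\begin{table}[ht]
\centering
\caption{The sweeps in Example~\ref{ex1} for $(\zeta,\delta)=(1,1)$}
\label{tab}
\begin{tabular}{|l|c|c|}
\hline
Stage & State & $A$\\ \hline
Start of Sweep 1 & $\y=(1,0,0,0,0,0,1)$ & 2\\
End of Sweep 1 & $\hat{\y}=(1,1,2,0,0,0,1)$ & 5\\
End of Sweep 2 & $\tilde{\y}=(1,1,2,0,0,1,1)$ & 6\\
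Start of Sweep 3 & $\z=(1,3,3,0,0,1,1)$ & 9\\
End of Sweep 3 & $\hat{\z}=(1,0,1,0,0,1,1)$ & 4\\
End of Sweep 4 & $\tilde{\z}=(1,0,1,0,0,0,1)$ & 3\\ \hline
\end{tabular}
\end{table}

Each of the $16$ states has an unsatisfied agent.
If $A\leq4$, some type-$2$ anticoordinator plays $\B$ and would join.
If $A=5$, the type-$2$ coordinator would switch whichever strategy she plays.
If $A=6$, some wandering anticoordinator plays $\A$ and would quit.
Thus a trajectory that starts in $\I_{1,1}$ keeps moving within it forever, provided that every agent is activated infinitely often.

\section{Conclusion}
We have given a short proof of the invariance theorem of Ramazi and Roohi for finite, well-mixed populations under asynchronous best response.
The inequalities \eqref{LR} serve two purposes in it.
They survive any update by a wandering agent, and for an admissible pair they confine the number of $\A$-players to a range in which every fixed agent is satisfied.
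Since the second fact concerns states rather than trajectories, one update is all that needs to be examined.
The proof does not decide when the sets are minimal, a question raised in \cite{RR}.

\section*{Appendix}
We record two facts about the construction. Neither is used in the proof of Theorem~\ref{th1}.

\emph{The benchmarks are ordered.}
Let $(\zeta,\delta)\in\Psi$.
Then $\zeta<\eta$ because $\hat{\y}\geq\y$.
To see that $\zeta'<\eta'$, we first show that $A(\hat{\z})\leq A(\tilde{\y})$.
These two states agree on the coordinators, so this is clear unless $\hat{z}_i>\hat{y}_i$ for some $i$.
In that case, a type-$i$ anticoordinator chose $\A$ in Sweep~3, where nobody joins, and one chose $\B$ in Sweep~1, where nobody quits.
Nobody quits in Sweep~2 either, by Lemma~\ref{lem_floor}(i), and so
\begin{equation*}
    A(\hat{\z})\leq T_i\leq A(\hat{\y})\leq A(\tilde{\y}).
\end{equation*}
Lemma~\ref{lem_coord} now gives $A(\hat{\z})<\tau'_{\eta'}$.
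The coordinators of types $\geq\eta'$, who come first in Sweep~4, therefore keep $\B$, and $\zeta'<\eta'$.

\emph{The set can be empty.}
Theorem~\ref{th1}, here as in \cite{RR}, does not assert that $\I_{\zeta,\delta}$ is nonempty, and this can fail.
Take one anticoordinator with temper $0$ and two coordinators with temper $1$.
For $(\zeta,\delta)=(0,0)$, we find $\hat{\y}=(1,0)$, $\tilde{\y}=\z=(1,2)$, and $\hat{\z}=\tilde{\z}=(0,2)$.
The pair is admissible and has benchmarks $(0,2,2,1)$, but \eqref{LR} requires $2+x_1\leq1$.

\begin{thebibliography}{11}
\bibitem{granovetter}
M.~Granovetter, ``Threshold models of collective behavior,'' \emph{American Journal of Sociology}, vol.~83, no.~6, pp.~1420--1443, 1978.

\bibitem{riehl}
P.~Ramazi, J.~Riehl, and M.~Cao, ``Networks of conforming or nonconforming individuals tend to reach satisfactory decisions,'' \emph{Proceedings of the National Academy of Sciences}, vol.~113, no.~46, pp.~12985--12990, 2016.

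\bibitem{vanelli}
M.~Vanelli, L.~Arditti, G.~Como, and F.~Fagnani, ``On games with coordinating and anti-coordinating agents,'' arXiv:1912.02000, 2019.

\bibitem{arditti}
L.~Arditti, G.~Como, F.~Fagnani, and M.~Vanelli, ``Equilibria and learning dynamics in mixed network coordination/anti-coordination games,'' in \emph{Proc. 60th IEEE Conference on Decision and Control}, 2021, pp.~4982--4987.

\bibitem{grabisch}
M.~Grabisch, A.~Poindron, and A.~Rusinowska, ``A model of anonymous influence with anti-conformist agents,'' arXiv:1906.06094, 2019.

\bibitem{RR}
P.~Ramazi and M.~H. Roohi, ``Characterizing oscillations in heterogeneous populations of coordinators and anticoordinators,'' arXiv:2202.00223, 2022. Statement numbers refer to this version.

\bibitem{le}
H.~Le, M.~Rajaee, and P.~Ramazi, ``Heterogeneous mixed populations of coordinating, anticoordinating, and imitating individuals,'' arXiv:2202.04782, 2022.

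\bibitem{agh1}
A.~Aghaeeyan and P.~Ramazi, ``From discrete to continuous binary best-response dynamics: Discrete fluctuations almost surely vanish with population size,'' arXiv:2311.01995, 2023.

\bibitem{agh2}
A.~Aghaeeyan and P.~Ramazi, ``From discrete to continuous mixed populations of conformists, nonconformists, and imitators,'' arXiv:2602.01492, 2026.

\bibitem{edmonds}
J.~Edmonds, ``Matroids and the greedy algorithm,'' \emph{Mathematical Programming}, vol.~1, pp.~127--136, 1971.

\bibitem{clrs}
T.~H. Cormen, C.~E. Leiserson, R.~L. Rivest, and C.~Stein, \emph{Introduction to Algorithms}, 3rd~ed. MIT Press, 2009.
\end{thebibliography}

\end{document}
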